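# A SHORT PROOF OF CONVERGENCE FOR ACTIVATION-CONDITIONED MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AXIOM optimizer (Anonymous, 2026) multiplies its momentum at each step by a matrix built from the current activation. Its main guarantee is an $\mathcal O(1/T)+\mathcal O(\sigma_g^2)$ stationarity rate for smooth nonconvex objectives. We prove this rate by expanding one square, in the inner product defined by that matrix, and telescoping. The proof has no auxiliary parameters to choose, and the stability theorem for AXIOM is a special case of the same expansion. The original proof needs a side condition that forces the momentum decay factor below $1/2$, and it treats the activation as known before the gradient noise is drawn. We need neither restriction. Wherever the original proof applies, our bound is at least as good in both terms.

## 1 INTRODUCTION

Momentum methods are usually analyzed through an energy: the objective plus a multiple of the squared momentum. The main obstacle is the inner product between the current gradient and the old momentum, which has no definite sign. In AXIOM this term looks harder than usual, because the momentum passes through data-dependent matrices that need not commute.

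Anonymous (2026, Appendix L) bound the term by Young's inequality, once in the objective and once in the momentum energy. This leaves two Young parameters and a Lyapunov weight to be chosen together. A suitable choice exists only under an extra hypothesis, introduced in their Lemma 10.

This raises a question: *does the cross term have to be estimated at all?* It does not, and the argument has two steps. **First**, squaring the update in the right inner product produces exactly the term that smoothness asks us to control. **Second**, adding the smoothness inequality gives a sum that telescopes.

Our contributions are the following:

- We give a short, self-contained proof of the stationarity rate, and of the stability theorem, from one inequality (Section 3, Appendices A–B).
- The proof covers every decay factor $\rho\in(0,1)$ and allows the activation and the gradient to come from the same sample.
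- We verify that the result contains the original one, including its range of step sizes and its explicit constants (Section 4, Appendix C).

## 2 Related Work

**Momentum as Associative Memory.** Behrouz et al. (2025) interpret momentum as an associative memory. Anonymous (2026) derive AXIOM from this view and state the two theorems considered here. Theirs is the only earlier proof of the rate that we know. Hong & Qu (2026) study a related activation-keyed delta rule and obtain fixed-point and tracking results.

**Energy Methods for the Heavy Ball.** The heavy-ball method is due to Polyak (1964). Its nonconvex analysis through objective plus kinetic energy goes back to Zavriev & Kostyuk (1993), and Ochs et al. (2014) obtain an $\mathcal O(1/T)$ rate in this way. The closest argument to ours is that of Danilova et al. (2018, Theorem 2), who square the heavy-ball update and add it to the smoothness inequality so that the cross term cancels. With scalar momentum and no noise, our calculation is essentially theirs, with the same step-size threshold. We add the observation that, after a change of inner product, the cancellation survives time-varying matrix damping, and we account for gradient noise.

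**Anisotropic Damping.** Inertial dynamics with a fixed anisotropic damping operator were studied by Alvarez (2000). Attouch et al. (2020) treat more general autonomous damping and its discretization. In our setting the damping is random and may change arbitrarily between steps.

**Stochastic Momentum.** For scalar momentum, Liu et al. (2020) prove a nonconvex bound whose noise term vanishes with the step size. Their analysis uses an auxiliary sequence built from the scalar momentum coefficient. We use no such sequence.

## 3 AXIOM Through a Weighted Square

### 3.1 Closed-Form Update

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. For hyperparameters $\alpha,\eta>0$ and activations $x_t\in\mathbb R^{d_{\rm in}}$, put

$$\gamma=2\alpha+\frac1\eta,\qquad \rho=\frac1{\gamma\eta}\in(0,1),\qquad c=\frac2\gamma,\qquad P_t=I-\frac{2x_tx_t^\top}{\gamma+2\|x_t\|^2}.$$

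Given stochastic gradients $g_t$, the momentum and the weights evolve in $\mathbb R^{d_{\rm out}\times d_{\rm in}}$ by

$$M_{t+1}=(\rho M_t+c\,g_t)P_t,\qquad W_{t+1}=W_t-\lambda M_{t+1}.\tag{1}$$

This is system (173) of Anonymous (2026) in matrix form. They take the step size $\lambda$ equal to $\eta$, which we allow but do not require.

The matrix $P_t$ is symmetric. It scales $x_t$ by $\gamma/(\gamma+2\|x_t\|^2)$ and fixes the orthogonal complement of $x_t$. Hence $0\preceq P_t\preceq I$ always, and if $\|x_t\|\le X_{\max}$, then

$$\mu I\preceq P_t\preceq I,\qquad \mu=\frac{\gamma}{\gamma+2X_{\max}^2}.\tag{2}$$

No other property of $P_t$ is used.

### 3.2 Stability and Convergence

Write $\rho M_t=(\rho M_t+cg_t)-cg_t$ and square both sides in the inner product $\langle UP_t,V\rangle$. By (2), this gives

$$2c\langle g_t,M_{t+1}\rangle\ \ge\ \|M_{t+1}\|^2-\rho^2\|M_t\|^2+c^2\mu\|g_t\|^2$$

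(Lemma 1). The left side measures the first-order progress of the step. The right side is the squared gradient plus terms that telescope with room to spare. Both theorems follow.

**Theorem 1** (Global Uniform Exponential Stability; proof in Appendix A)**.** *If $g_t=0$ for all $t$, then $\|M_t\|\le\rho^t\|M_0\|$, whatever the activations.*

**Theorem 2** (Non-Convex Stationarity Rate, informal; full statement and proof in Appendix B)**.** *Let $f$ be $L$-smooth and bounded below, let the gradients be unbiased with variance at most $\sigma_g^2$, and let the activations be bounded. For all $\alpha,\eta>0$ and $0<\lambda<\alpha(1+\rho)/L$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|^2=\mathcal O(1/T)+\mathcal O(\sigma_g^2).$$

## 4 Results and Discussion

Table 1 compares the two proofs. Appendix C justifies the entries on parameter ranges and constants.

Table 1: The two proofs of the stationarity rate.

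| | Anonymous (2026) | This paper |
|---|---|---|
| Lemmas used | five (their Lemmas 5 and 7–10) | one |
| Auxiliary parameters to choose | three, with a feasibility argument | none |
| Decay factor | requires $\rho<\mu/(1+\mu)\le1/2$ | every $\rho\in(0,1)$ |
| Step size | a subset of our range | $\lambda<\alpha(1+\rho)/L$ |
| Activation $x_t$ | known before the noise in $g_t$ | may depend on that noise |
| Constants | their Eq. (230) | no larger in their setting |

The row on activations refers to their Eqs. (186) and (203), which move $P_t$ outside the conditional expectation under which $g_t$ is unbiased. The distinction matters because a layer's gradient has the form $g_t=u_tx_t^\top$, so in training $x_t$ and $g_t$ come from the same sample. Our main argument works along each sample path and takes expectations only at the end, so this dependence causes no difficulty.

## 5 Limitations

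Like the original theorem, Theorem 2 concerns system (1) with fixed hyperparameters. It does not cover the Adam second moment or the hypergradient tuning used in the practical optimizer. As in the original bound, the noise term does not vanish when $\lambda\to0$ with $\rho$ fixed. Some restriction on the step size is necessary (Appendix C.2), but we do not claim that ours is the weakest possible.

## 6 Summary and Conclusions

Both guarantees for AXIOM follow from the classical heavy-ball energy argument once the update is squared in the inner product defined by $P_t$. The cross term then cancels exactly, which shortens the proof and removes its side condition. Extending the argument to the second-moment normalization is left open.

## Reproducibility Statement

This paper has no experiments. Appendices A and B contain the complete proofs and rely on no result of Anonymous (2026). Appendix C serves only to compare the statements.

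## A The Weighted Square and Stability of the Unforced System

**Lemma 1** (Weighted Square)**.** *Let $P$ be symmetric with $\mu I\preceq P\preceq I$ for some $\mu\ge0$. For any matrices $M$ and $G$, the matrix $M^+=(\rho M+cG)P$ satisfies*

$$\rho^2\|M\|^2\ \ge\ \|M^+\|^2-2c\langle G,M^+\rangle+c^2\mu\|G\|^2.\tag{3}$$

*Proof.* Let $Z=\rho M+cG$, so that $M^+=ZP$. Since $P\preceq I$,

$$\rho^2\|M\|^2\ \ge\ \langle (Z-cG)P,\,Z-cG\rangle=\langle ZP,Z\rangle-2c\langle G,M^+\rangle+c^2\langle GP,G\rangle.$$

Now $\langle ZP,Z\rangle\ge\|ZP\|^2$ because $P\succeq P^2$, and $\langle GP,G\rangle\ge\mu\|G\|^2$. □

*Proof of Theorem 1.* Taking $G=0$ and $\mu=0$ in (3) gives $\|M_{t+1}\|\le\rho\|M_t\|$. □

## B Convergence Analysis of the Forced Stochastic System

### B.1 Assumptions and Statement

Let $W_0$ and $M_0$ be deterministic, and let $(\mathcal F_t)$ be a filtration to which $(W_t,M_t)$ is adapted. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\nabla_t=\nabla f(W_t)$ and $\xi_t=g_t-\nabla_t$.

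**Assumption 1** (Smoothness)**.** *$\nabla f$ is $L$-Lipschitz and $f\ge f^*>-\infty$.*

**Assumption 2** (Gradient Noise)**.** *$\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma_g^2$ for all $t$.*

**Assumption 3** (Bounded Activations)**.** *$\|x_t\|\le X_{\max}$ for all $t$.*

Define

$$V_t=f(W_t)-f^*+\frac{\lambda\rho^2}{2c}\|M_t\|^2\ \ge 0,\qquad \theta=\rho^2+cL\lambda.$$

Since $1-\rho=c\alpha$, the condition $\lambda<\alpha(1+\rho)/L$ says exactly that $\theta<1$. With the usual initialization $M_0=0$, we have $V_0=f(W_0)-f^*$.

**Theorem 2** (Non-Convex Stationarity Rate)**.** *Let Assumptions 1–3 hold, let $\alpha,\eta>0$, and let $0<\lambda<\alpha(1+\rho)/L$. Then for every $T\ge1$,*

$$\boxed{\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|^2\ \le\ \frac{2V_0}{c\mu\lambda T}+K\sigma_g^2,\qquad K=\frac1{\mu(1-\theta)}-1.\ }\tag{4}$$

### B.2 Proof of the Rate

*Proof.* Smoothness gives $f(W_{t+1})\le f(W_t)-\lambda\langle\nabla_t,M_{t+1}\rangle+\frac{L\lambda^2}2\|M_{t+1}\|^2$, that is,

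$$\frac{2c}\lambda(V_{t+1}-V_t)\ \le\ -2c\langle\nabla_t,M_{t+1}\rangle+\theta\|M_{t+1}\|^2-\rho^2\|M_t\|^2.\tag{5}$$

Bound the last term by (3) with $G=g_t$, and then maximize over $M_{t+1}$:

$$\begin{aligned}\frac{2c}\lambda(V_{t+1}-V_t)&\le-c^2\mu\|g_t\|^2+2c\langle\xi_t,M_{t+1}\rangle-(1-\theta)\|M_{t+1}\|^2\\&\le-c^2\mu\|g_t\|^2+\frac{c^2}{1-\theta}\|\xi_t\|^2.\end{aligned}$$

Summing over $t$ and using $V_T\ge0$, we obtain on every sample path

$$\sum_{t=0}^{T-1}\|g_t\|^2\ \le\ \frac{2V_0}{c\mu\lambda}+\frac1{\mu(1-\theta)}\sum_{t=0}^{T-1}\|\xi_t\|^2.\tag{6}$$

In particular, $g_t$ and $\nabla_t=g_t-\xi_t$ are square integrable. Assumption 2 gives $\mathbb E\|g_t\|^2=\mathbb E\|\nabla_t\|^2+\mathbb E\|\xi_t\|^2$ and $\mathbb E\|\xi_t\|^2\le\sigma_g^2$. Since $K\ge0$, taking expectations in (6) yields (4). □

## C Comparison With the Original Bound

### C.1 Parameter Range and Constants

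The rate is now proved. To compare constants, we first sharpen $K$ under the measurability condition that the original proof uses.

**Proposition 1** (Activations Known in Advance)**.** *In Theorem 2, if each $x_t$ is $\mathcal F_t$-measurable, then (4) also holds with $K=\theta/\mu$.*

*Proof.* By (6) and (1), $M_t$ and $W_t$ are square integrable, so $V_t$ is integrable by smoothness. Let $N=\mathbb E_tM_{t+1}=(\rho M_t+c\nabla_t)P_t$. Then $M_{t+1}=N+c\,\xi_tP_t$, so $\mathbb E_t\|M_{t+1}\|^2\le\|N\|^2+c^2\sigma_g^2$. Apply $\mathbb E_t$ to (5) and use (3) with $G=\nabla_t$:

$$\frac{2c}\lambda(\mathbb E_tV_{t+1}-V_t)\ \le\ -c^2\mu\|\nabla_t\|^2-(1-\theta)\|N\|^2+\theta c^2\sigma_g^2.$$

Drop the middle term, take expectations, and sum over $t$. □

We next restate Eqs. (215), (216) and (230) of Anonymous (2026) in our notation. For a Lyapunov weight $w>0$ and a Young parameter $\varepsilon>0$, put $\kappa=w+L\lambda^2/2$ and

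$$A=\frac{c\mu\lambda}2-\Big(1+\frac1\varepsilon\Big)\kappa c^2,\qquad B=w-\frac{\lambda\rho^2}{2c\mu}-(1+\varepsilon)\rho^2\kappa.$$

Their proof requires $A>0$ and $B>0$, and it bounds the left side of (4) by

$$\frac{f(W_0)-f^*+w\|M_0\|^2}{AT}+\frac{\kappa c^2}{A}\,\sigma_g^2.\tag{7}$$

**Proposition 2** (No Loss of Strength)**.** *If $A>0$ and $B>0$, then $\theta<1$, and each term of the bound in Proposition 1 is at most the corresponding term of (7). Moreover, $\rho<\mu/(1+\mu)$.*

*Proof.* With $k=2c\kappa/\lambda$, the conditions $A>0$ and $B>0$ read

$$k<\frac{\mu\varepsilon}{1+\varepsilon},\qquad \frac{\rho^2}\mu+cL\lambda<k\big(1-(1+\varepsilon)\rho^2\big).\tag{8}$$

Since $\mu\le1$, it follows that $\theta<k<1$.

We have $A<c\mu\lambda/2$, and $B>0$ gives $w>\lambda\rho^2/(2c)$. These two facts compare the $1/T$ terms. For the noise terms, $\kappa c^2/A>k/\mu>\theta/\mu$.

Finally, (8) and the AM–GM inequality give

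$$\frac{\rho^2}{\mu^2}<\frac{\varepsilon}{1+\varepsilon}-\varepsilon\rho^2=1+\rho^2-\frac1{1+\varepsilon}-(1+\varepsilon)\rho^2\le(1-\rho)^2.$$

Hence $\rho<\mu(1-\rho)$, which is the last claim. □

### C.2 Why a Step-Size Condition Is Required

The informal statement in Anonymous (2026) mentions no step size, but their proof restricts it, and some restriction is unavoidable. In dimension one, take $x_t=X_{\max}=1$, exact gradients, $f(W)=LW^2/2$, $W_0=1$ and $M_0=0$. Put $\beta=\rho\mu$ and choose $L$ so that $c\mu L\lambda=2(1+\beta)$. With $W_{-1}=W_0$, system (1) becomes

$$W_{t+1}+\beta W_t=-(W_t+\beta W_{t-1}).$$

Thus $|W_{t+1}+\beta W_t|=1+\beta$ for all $t$. The gradients stay bounded because $\beta<1$, but their mean square does not tend to zero, although $\sigma_g=0$.
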